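\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theo}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remarkTheo}{Remark}
\newenvironment{remark}{\begin{remarkTheo}}{\hfill$\square$\end{remarkTheo}}

\title{\LARGE \bf A Short Convergence Proof for Viscous Traffic
Reconstruction\\ using Probe Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This note concerns the observer of Barreau, Selivanov and Johansson, which
estimates the traffic density between Probe Vehicles (PVs) in the viscous
Burgers model. Their main theorem states that the error decays exponentially
in $L^2$ when two matrix inequalities are feasible. We give a short proof in
which these inequalities are not needed. It applies to any positive viscosity
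and any bounded nonnegative initial density, provided that the distance
between the PVs stays bounded, as the original theorem also assumes. One
explicit weight gives decay in $L^1$, and the unweighted energy identity
transfers it to $L^2$.
\end{abstract}

\section{Introduction}

Vehicles that measure the density around them can serve as moving traffic
sensors. In \cite{bsj}, Barreau, Selivanov and Johansson use such measurements
as boundary data for a copy of the viscous Burgers equation, posed between two
consecutive Probe Vehicles (PVs). They show that the observation error is
exponentially stable in $L^2$ if two matrix inequalities in four parameters
have a solution. Their proof is the only one we know for this observer. It
differentiates a weighted quadratic functional, rearranges a cubic term, adds
two integral constraints with multipliers, and concludes by Schur complements
and convexity.

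On fixed domains with Dirichlet conditions, viscous conservation laws are
known to forget their initial data without such conditions. Hill and S\"uli
\cite{hs} proved convergence to a steady state using the maximum principle.
Kalita and Zgliczy\'nski \cite{kz} obtained exponential attraction for the
Burgers equation with time-dependent forcing by a comparison argument.
Djurdjevac and Rosati \cite{dr} write the difference of two solutions as a
solution of a linear conservation law. They prove its exponential decay in
$L^1$ by bounding the mass lost at the boundary with the exit probability of a
diffusion. The $L^1$ norm has also been used recently to analyze an observer
for quasilinear diffusion \cite{bm}.

The aim here is to prove the theorem of \cite{bsj} through this loss of mass,
by a direct computation. The ideas are classical. Integration between sign
changes comes from the $L^1$ contraction argument of Quinn \cite{quinn}, the
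weight is the usual exponential barrier \cite[Ch.~3]{gt}, and the passage from
$L^1$ to $L^2$ is that of Nash \cite{nash}. No result of these works is
invoked. The contributions are:
\begin{enumerate}
  \item a two-step proof of \cite[Theorem~1]{bsj} that removes its matrix
  inequalities, assuming positive viscosity, a bounded nonnegative initial
  density and a bounded distance between the PVs;
  \item three complements that this proof does not use: a brief derivation of
  the constants of \cite{bsj} when the matrix inequalities hold, an explicit
  bound on the distance when the initial density is bounded away from zero,
  and a vanishing-viscosity estimate when its supremum is less than twice its
  infimum.
\end{enumerate}

Sections~II and~III recall the model and the observer. Section~IV contains the
theorem and its proof, and Section~V compares the outcome with \cite{bsj}.

\textbf{Notation:} The subscripts $t$, $x$, $y$ denote partial derivatives and
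a dot denotes $d/dt$. We write $\|\cdot\|_p$ for the $L^p$ norm on the current
interval between two PVs and $\|\cdot\|=\|\cdot\|_2$. Integrals without limits
are over that interval, and $\sgn 0=0$. The relation $A\preceq0$ means that
the symmetric matrix $A$ is negative semidefinite.

\section{Traffic Flow Model}

Fix a free flow speed $v_f>0$ and a viscosity $\gamma>0$. The density $\rho$,
called $\rho_\gamma$ in \cite{bsj}, obeys
\begin{equation}\label{eq:model}
  \rho_t+Q(\rho)_x=\gamma\rho_{xx},\qquad Q(\rho)=v_f\rho(1-\rho),
\end{equation}
for $t>0$ and $x\in\R$, with $\rho(0,\cdot)=\rho^0$. Throughout, $\rho^0$ is
measurable and
\begin{equation}\label{eq:data}
  \rho_{\min}=\inf\rho^0\ge0,\qquad 0<\rho_{\max}=\sup\rho^0<\infty .
\end{equation}

The bounded solution of \eqref{eq:model} is given by the Cole--Hopf formula
\cite{hopf,cole}. Put $\kappa=v_f/\gamma$,
$w^0(x)=\exp(\kappa\int_0^x\rho^0)$, and
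\[
  S_tf(x)=\frac1{\sqrt{4\pi\gamma t}}
  \int_\R e^{-\frac{(x-v_ft-z)^2}{4\gamma t}}f(z)\,dz .
\]
Then, with $w=S_tw^0$,
\begin{equation}\label{eq:hopf}
  \rho=\frac{w_x}{\kappa w}=\frac{S_t(\rho^0w^0)}{S_tw^0}.
\end{equation}
Thus $\rho$ is smooth for $t>0$ and tends to $\rho^0$ in $L^2_{\rm loc}$ as
$t\to0$. As a weighted average of $\rho^0$, it takes its values in
$[\rho_{\min},\rho_{\max}]$.

\section{Observer Design and Preliminaries}

We first recall the problem posed in \cite{bsj}, and then bound the observer
state.

\subsection{Observer design}

The PVs start at $x_1^0<\dots<x_N^0$ and follow
\[
  \dot x_i(t)=v_f\bigl(1-\rho(t,x_i(t))\bigr).
\]
This velocity field is bounded, and smooth for $t>0$, so the paths do not
meet. Each pair of consecutive PVs is treated separately. We therefore fix $i$
and set $d(t)=x_{i+1}(t)-x_i(t)>0$. For $x_i(t)<x<x_{i+1}(t)$, the observer is
\begin{equation}\label{eq:observer}
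  \left\{\begin{array}{l}
    \hat\rho_t+Q(\hat\rho)_x=\gamma\hat\rho_{xx},\\
    \hat\rho=\rho\quad\text{at }x=x_i(t)\text{ and }x=x_{i+1}(t),\\
    \hat\rho(0,\cdot)=\rho^0(x_i^0).
  \end{array}\right.
\end{equation}
The error $\varepsilon=\rho-\hat\rho$ is called \emph{exponentially stable}
if, for some $K\ge1$ and $\alpha>0$,
\begin{equation}\label{eq:stab}
  \|\varepsilon(t,\cdot)\|\le Ke^{-\alpha t}\|\varepsilon(0,\cdot)\|
  \qquad\forall t\ge0 .
\end{equation}

In \cite{bsj}, the solution of \eqref{eq:observer} is taken to be $H^1$ in
time with values in $H^2$. Our estimates hold for every solution in the
following larger class. The functions
$\hat\rho,\hat\rho_t,\hat\rho_x,\hat\rho_{xx}$ are square integrable in
$(t,x)$ for $t$ in compact subsets of $(0,\infty)$, and $\hat\rho$, extended
by zero, is continuous from $[0,\infty)$ to $L^2(\R)$.

Every integrand that we differentiate in time vanishes at both ends of the
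interval, so the motion of the ends contributes nothing. The integrals are
continuous on $[0,\infty)$ and locally absolutely continuous on $(0,\infty)$.
Differential relations are meant for almost every $t$, at which
$\hat\rho(t,\cdot)\in H^2\subset C^1$.

\subsection{Preliminaries}

\begin{lemma}[Maximum principle]\label{lem:max}
The observer state satisfies $\rho_{\min}\le\hat\rho\le\rho_{\max}$.
\end{lemma}

\begin{proof}
We use the standard truncation $z=\max(\hat\rho-\rho_{\max},0)$. It vanishes
at $t=0$ and, by \eqref{eq:hopf}, at both ends. Multiplying
\eqref{eq:observer} by $z$ gives
\[
  \frac12\frac{d}{dt}\|z\|^2
  =-\gamma\|z_x\|^2-\int Q'(\rho_{\max}+z)\,zz_x .
\]
The last integrand is the $x$-derivative of a polynomial in $z$, so its
integral is zero. Hence $z=0$. The lower bound follows in the same way from
$z=\min(\hat\rho-\rho_{\min},0)$.
\end{proof}

As in \cite[Theorem~1]{bsj}, we assume that a constant $d_M$ is given with
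\begin{equation}\label{eq:gap}
  d(t)\le d_M\qquad\forall t\ge0 .
\end{equation}
The next lemma, an explicit form of \cite[Lemma~2]{bsj}, only serves to supply
such a constant. It is proved in Appendix~\ref{app:gap}.

\begin{lemma}\label{lem:gap}
If $\rho_{\min}>0$, then \eqref{eq:gap} holds with
$d_M=d(0)\rho_{\max}/\rho_{\min}$, for every $\gamma>0$.
\end{lemma}

\section{Convergence Conditions}

This section shows that \eqref{eq:data} and \eqref{eq:gap} are enough for
exponential stability.

\subsection{Stability analysis}

\begin{theo}\label{theo:main}
Let $\gamma>0$, assume \eqref{eq:data} and \eqref{eq:gap}, and put
$k=4v_f\rho_{\max}/\gamma$. Then \eqref{eq:stab} holds with
\[
  \alpha=\tfrac14\gamma k^2e^{-kd_M},\qquad
  K=\max\bigl(1,\,2\sqrt{kd_M}\bigr).
\]
\end{theo}

\begin{remark}\label{rem:source}
Theorem~1 of \cite{bsj} asserts exponential stability under the same
hypotheses and two more. The first is $\rho_{\min}>0$. The second is that
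there exist $\beta,\xi>0$, $p_0\ge0$ and $p_1\in\R$ with
\begin{equation}\label{eq:lmi}
  \Psi_\xi(\rho_{\min})\preceq0,\qquad\Psi_\xi(\rho_{\max})\preceq0,
\end{equation}
where
\begin{gather*}
  \Psi_\xi(r)=\begin{bmatrix}
    \Psi_{11}(r)+2\xi\beta & p_1-2v_fr\\
    p_1-2v_fr & -2+\frac{p_0d_M^2}{\gamma\pi^2}e^{\xi d_M/\gamma}
  \end{bmatrix},\\
  \Psi_{11}(r)=v_f\bigl(\rho_{\max}-\tfrac83r-\tfrac43\rho_{\min}\bigr)\xi
  +p_1\xi+\xi^2-\gamma p_0 .
\end{gather*}
It is therefore a special case of Theorem~\ref{theo:main}.
\end{remark}

\begin{proof}
Let $y=x_{i+1}(t)-x\in(0,d(t))$ be the distance to the leading PV, and write
$u(t,y)=\varepsilon(t,x)$ and $\rho_+(t)=\rho(t,x_{i+1}(t))$. Since
$Q(\rho)-Q(\hat\rho)=v_f(1-\rho-\hat\rho)\varepsilon$, the difference of
\eqref{eq:model} and \eqref{eq:observer} reads
\begin{equation}\label{eq:error}
  u_t=(\gamma u_y-au)_y,\qquad a=v_f(\rho+\hat\rho-\rho_+),
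\end{equation}
with $u=0$ at both ends. By \eqref{eq:hopf} and Lemma~\ref{lem:max},
$|a|\le2v_f\rho_{\max}=\gamma k/2$.

\emph{Step 1: decay in $L^1$.} Let $\chi(y)\ge0$ be smooth, and let $(p,q)$ be
a maximal interval on which $u(t,\cdot)\neq0$. There $u$ has constant sign,
and it vanishes at $p$ and $q$. Two integrations by parts give
\[
  \int_p^q\chi\sgn(u)u_t
  =\gamma\Bigl[\chi\,|u|_y\Bigr]_p^q+\int_p^q(\gamma\chi''+a\chi')|u| .
\]
The bracket is nonpositive, because $|u|_y\ge0$ at $p^+$ and $|u|_y\le0$ at
$q^-$. Summing over these at most countably many intervals, and using
$|u|_t=\sgn(u)u_t$ a.e., we obtain
\begin{equation}\label{eq:weight}
  \frac{d}{dt}\int\chi|u|\le\int(\gamma\chi''+a\chi')|u| .
\end{equation}
Choose $\chi=2-e^{-ky}$. Then $1\le\chi\le2$ and
\[
  \gamma\chi''+a\chi'\le-\tfrac12\gamma k^2e^{-ky}\le-2\alpha\le-\alpha\chi .
\]
So $e^{\alpha t}\int\chi|u|$ is nonincreasing, and
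\begin{equation}\label{eq:L1}
  \|u(t)\|_1\le2e^{-\alpha t}\|u(0)\|_1
  \le2\sqrt{d_M}\,e^{-\alpha t}\|u(0)\| .
\end{equation}

\emph{Step 2: from $L^1$ to $L^2$.} Integrating $(u^2)_y$ from each end gives
$\|u\|_\infty^2\le\|u\|\|u_y\|$. Together with
$\|u\|^2\le\|u\|_1\|u\|_\infty$, this yields Nash's inequality
\begin{equation}\label{eq:nash}
  \|u\|^3\le\|u\|_1^2\,\|u_y\| .
\end{equation}
Consider a time at which $\|u(t)\|>Ke^{-\alpha t}\|u(0)\|$. Then
$\|u\|^2>k\|u\|_1^2$ by \eqref{eq:L1}, so $\|u_y\|\ge k\|u\|$ by
\eqref{eq:nash}. Multiplying \eqref{eq:error} by $2u$ and integrating, we get
\begin{align*}
  \frac{d}{dt}\|u\|^2&\le-2\gamma\|u_y\|^2+\gamma k\|u\|\|u_y\|\\
  &\le-\gamma k^2\|u\|^2\le-2\alpha\|u\|^2 .
\end{align*}
Thus $e^{2\alpha t}\|u(t)\|^2$ is nonincreasing on every time interval where
it exceeds $K^2\|u(0)\|^2$. It is continuous and starts at or below this
level, so it never exceeds it. This is \eqref{eq:stab}.
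\end{proof}

The rate in Theorem~\ref{theo:main} is very small when $kd_M$ is large. The
theorem of \cite{bsj} names no constants, but its proof produces some, and
their rate can be much better. They too follow quickly from \eqref{eq:error},
as Appendix~\ref{app:constants} shows.

\begin{proposition}\label{prop:constants}
Assume \eqref{eq:data}, \eqref{eq:gap} and \eqref{eq:lmi}. Then
\eqref{eq:stab} also holds with the constants of \cite{bsj}, namely
$K=e^{\xi d_M/(2\gamma)}$ and $\alpha=\xi\beta/\gamma$.
\end{proposition}

\subsection{Behavior in the inviscid limit}

Suppose that $c=v_f(2\rho_{\min}-\rho_{\max})>0$. Since $a\ge c$, inequality
\eqref{eq:weight} with $\chi=e^{-\lambda y}$, $\lambda>0$, gives
\[
  \|u(t)\|_1\le e^{\lambda d_M+(\gamma\lambda^2-c\lambda)t}\|u(0)\|_1 .
\]
For a given $t>d_M/c$, take $\lambda=(ct-d_M)/(2\gamma t)$. As
$|u|\le\rho_{\max}$, it follows that
\begin{equation}\label{eq:inviscid}
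  \|\varepsilon(t,\cdot)\|^2\le\rho_{\max}^2\,d_M
  \exp\Bigl(-\frac{(ct-d_M)^2}{4\gamma t}\Bigr).
\end{equation}
Let $d_M$ be independent of $\gamma$, as Lemma~\ref{lem:gap} allows. Then the
error tends to zero as $\gamma\to0$ at every time $t>d_M/c$.

\begin{remark}
In \cite{bsj}, this limit is obtained for $t>d_M/(2\beta)$ when \eqref{eq:lmi}
holds with $p_0=0$. In that case, evaluating the quadratic form of
$\Psi_\xi(\rho_{\min})$ at $(1,-\xi/2)$ gives $c\ge2\beta+\xi/2$. Hence
\eqref{eq:inviscid} applies, and from an earlier time.
\end{remark}

\section{Discussion}

\subsection{Comparison of the proofs}

Both proofs start from the bounds on $\rho$, $\hat\rho$ and $d$. In
\cite{bsj}, the error equation contains $\varepsilon\hat\rho_x$, and the task
is to make a quadratic form in $(\varepsilon,\varepsilon_x)$ nonpositive at
every point. That task is the source of the cubic term, the multipliers, the
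Schur complements and, in the end, hypothesis \eqref{eq:lmi}.

Here the error equation stays in divergence form, and \eqref{eq:weight}
contains no derivative of the error. What remains is the scalar condition
$\gamma\chi''+a\chi'\le-\alpha\chi$, which one concave weight satisfies for
all drifts of a given size. Step~2 needs no tuning either, because the energy
has to decrease only when $\|u\|$ is large compared with $\|u\|_1$, and then
diffusion dominates.

\subsection{A numerical example}

The example of \cite[Section~V]{bsj} has $v_f=70$~km/h, $\rho_{\min}=0.4$ and
$\rho_{\max}=0.65$, so $c=10.5$~km/h. The largest initial distance is
$0.5$~km, and Lemma~\ref{lem:gap} gives $d_M=0.8125$~km. By
\eqref{eq:inviscid}, the error vanishes in the limit $\gamma\to0$ after
$4.7$~min. For comparison, \cite{bsj} reports a bound of about $20$~min and a
simulated convergence time of $1.5$~min.

\section{Conclusion}

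For positive viscosity and a bounded nonnegative initial density, the observer
of \cite{bsj} converges exponentially whenever the distance between the PVs
stays bounded. This is always the case if $\rho_{\min}>0$. The proof consists
of a weighted $L^1$ estimate and an energy estimate. The matrix inequalities
remain useful for certifying a good rate, but stability does not depend on
them.

\appendices

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

Since $\rho_{\min}>0$, the function $w^0$ decays exponentially at $-\infty$.
Let $F^0(x)=\int_{-\infty}^xw^0$ and $F=S_tF^0>0$. Then $F$ is continuous up
to $t=0$, $F_x=w$, and by \eqref{eq:hopf}
\[
  F_t=\gamma F_{xx}-v_fF_x=-v_f(1-\rho)F_x .
\]
So $F$ is constant along the path of each PV, and
\[
  L=\log F(t,x_{i+1}(t))-\log F(t,x_i(t))
\]
does not depend on $t$.

Integrating $(w^0)'=\kappa\rho^0w^0$ from $-\infty$ gives
$\kappa\rho_{\min}F^0\le w^0\le\kappa\rho_{\max}F^0$. The operator $S_t$
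preserves these inequalities, so
$\kappa\rho_{\min}\le(\log F)_x\le\kappa\rho_{\max}$ for all $t\ge0$.
Therefore
\[
  \kappa\rho_{\min}\,d(t)\le L\le\kappa\rho_{\max}\,d(0),
\]
which proves the lemma.

\section{Proof of Proposition~\ref{prop:constants}}\label{app:constants}

The functional and the two multipliers below are those of \cite{bsj}. Starting
from \eqref{eq:error} avoids the cubic term, and no Schur complement is
needed. Let $\lambda=\xi/\gamma$, $\chi=e^{-\lambda y}$, $V=\int\chi u^2$ and
$r=(\rho+\hat\rho)/2$, so that $a=v_f(2r-\rho_+)$. By \eqref{eq:error},
\[
  \dot V=\int\chi\bigl[-2\lambda au^2+2(a+\xi)uu_y-2\gamma u_y^2\bigr].
\]
Add the identity $\int\chi(\lambda u^2-2uu_y)=0$ multiplied by
$\xi+p_1-v_f\rho_+$, a factor independent of $y$. With
$\zeta=(u,-\gamma u_y)^\top$, this gives
\begin{multline*}
  \gamma\dot V=\int\chi\Bigl[\xi\bigl(\xi+p_1+v_f(\rho_+-4r)\bigr)\zeta_1^2\\
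  +2(p_1-2v_fr)\zeta_1\zeta_2-2\zeta_2^2\Bigr].
\end{multline*}
Here $\rho_+-4r\le\rho_{\max}-\frac83r-\frac43\rho_{\min}$. Wirtinger's
inequality \cite{hlp} states that $\|u\|\le(d/\pi)\|u_y\|$ for
$u\in H^1_0(0,d)$. Since $e^{-\lambda d_M}\le\chi\le1$, it implies
\[
  0\le\int\chi\Bigl[-\gamma p_0\zeta_1^2
  +\frac{p_0d_M^2}{\gamma\pi^2}e^{\lambda d_M}\zeta_2^2\Bigr].
\]
Adding the last two displays, we find
\[
  \gamma\dot V+2\xi\beta V\le\int\chi\,\zeta^\top\Psi_\xi(r)\zeta .
\]
The matrix $\Psi_\xi(r)$ is affine in $r\in[\rho_{\min},\rho_{\max}]$, so
\eqref{eq:lmi} makes the right side nonpositive. Hence
$V(t)\le e^{-2\lambda\beta t}V(0)$, and
$e^{-\lambda d_M}\|u\|^2\le V\le\|u\|^2$ gives the stated constants.

\end{document}
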